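# Finding equivalent SDPs using positive maps of minimum rank

Claude

*Autonomous unpublished manuscript*

***Abstract*— A semidefinite program (SDP) can be restricted to the range of any positive linear map that preserves its affine constraints and its cost. Permenter and Parrilo minimized the rank of such a map over coordinate projections and, later, over unital orthogonal projections. We solve the problem over all linear maps. The minimum rank obeys a min–max formula, and a minimizer is found with polynomially many exact convex feasibility queries. For rational linear programs this takes polynomial time. For a rational SDP with given strictly feasible primal and dual points, we find a map of at most the minimum rank, meeting the conditions up to error ε, in time $2^{O(k)}\mathrm{poly}(\text{size},\log\frac1\varepsilon)$. Here $k$ is the order of the largest block left by the minimal coordinate projection. The dependence on $k$ is optimal under the Exponential Time Hypothesis.**

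## I. Introduction

Symmetry reduction shrinks an SDP by averaging over a group [3]. Permenter and Parrilo [1] isolated the properties of the average that make this work: it preserves the positive semidefinite (psd) cone, the affine constraints and the cost. They raised the problem of minimizing rank over linear maps with these properties, and solved it for coordinate projections. In [2] they enlarged the search to orthogonal projections onto Jordan subalgebras. For linear programs, related reductions come from colour refinement [4], [5].

Orthogonality is a real restriction. It depends on the choice of basis, and Section VI gives SDPs of order $n$ for which the best orthogonal projection has rank $n(n+1)/2$ while the best linear map has rank two. Without orthogonality, however, one faces rank minimization over a convex set. We show that, because this set is closed under composition, the problem reduces to convex feasibility.

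The closest work on non-orthogonal maps is in quantum information. Bluhm, Rauber and Wolf [6] use SDPs to minimize the largest block of a channel that fixes given observables. Van Luijk and Wilming [7] study minimal Jordan algebras for positive trace-preserving maps that fix given states. In our problem an affine set need only be mapped into itself, and the maps may form an unbounded set.

We borrow three ideas. Treating a matrix semigroup one diagonal block at a time is familiar from matrix mortality [8], [9]. Minimal idempotents and ergodic averages are standard in operator algebras [10], [11]. Our hardness proof starts from the known hardness of biquadratic optimization [12].

Sections II and III characterize maps of minimum rank, and Section IV gives algorithms. Section V proves a matching lower bound, and Section VI contains the example.

### A. Notation

The space $\mathbb S^n$ of symmetric matrices has dimension $d=n(n+1)/2$, inner product $X\cdot Y=\operatorname{Tr}XY$ and psd cone $\mathbb S^n_+$. Matrices carry the Frobenius norm, and linear maps on $\mathbb S^n$ carry the induced operator norm. We write $\circ$ for the entrywise product, $\mathrm{id}$ for the identity map and $P^*$ for the adjoint of $P$. A map is *completely positive* if it has the form $X\mapsto\sum_iV_iXV_i^T$.

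### B. Equivalent SDPs

Let $\mathcal A\subseteq\mathbb S^n$ be a non-empty affine set parallel to the subspace $\mathcal L$. We study
$$\text{minimize } C\cdot X\quad\text{subject to } X\in\mathcal A\cap\mathbb S^n_+ .\tag{1}$$
Call a linear map $P:\mathbb S^n\to\mathbb S^n$ *admissible* if

(a) $P$ is positive, that is, $P(\mathbb S^n_+)\subseteq\mathbb S^n_+$;

(b) $P(\mathcal A)\subseteq\mathcal A$;

(c) $P^*(C)=C$.

Adding the constraint $X\in\operatorname{rng}P$ then leaves the optimal value unchanged [1, Proposition 1]. Let $r^\star$ be the minimum rank of an admissible map. Let $\mathcal H$ be the set of maps satisfying (b) and (c). It is affine, contains $\mathrm{id}$, and is closed under composition.

The minimal coordinate projection $\Pi$ is the admissible map $X\mapsto M\circ X$, with $M$ binary, of least rank. It is computable in polynomial time, and its range is block-diagonal up to permutation [1]. Let $k$ be the order of its largest block. The projections of [2] are also admissible once $C$ is replaced by its projection onto $\mathcal L$, which shifts the objective by a constant.

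### C. Maps of minimum rank

Our results are as follows.

- For every SDP (1), $r^\star$ equals the length of a longest obstructing chain of invariant subspaces (Theorem 1). A minimizer is found with $O(d^2)$ exact convex feasibility queries, and in polynomial time for rational linear programs (Theorem 3).
- Under primal and dual strict feasibility, some minimizer is an oblique projection. The reduced problem is a symmetric cone program and is unique up to isomorphism (Theorem 2).
- Given rational data and strictly feasible points, a map of rank at most $r^\star$ that is admissible up to error $\varepsilon$ is found in time $2^{O(k)}\mathrm{poly}(\text{size},\log\frac1\varepsilon)$. Polynomial time suffices to match the best completely positive map in the same sense (Theorem 4).
- Computing $r^\star$ is coNP-hard, and $2^{O(k)}$ cannot be improved to $2^{o(k)}$ under the Exponential Time Hypothesis (Theorem 5).

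Theorems 2 and 4 need no feasibility assumption if the search is limited to maps that do not increase the trace of psd matrices. These include all the projections of [1] and [2].

### D. Remarks

*1) Cost.* Our algorithms are generally more expensive than solving (1) once, and the ranges they find need not be sparse. Some such cost is unavoidable. If $C=0$ and $\operatorname{Tr}X=1$ on $\mathcal A$, then $r^\star=1$ exactly when (1) is feasible. Indeed, a feasible $X_0$ gives the map $X\mapsto(\operatorname{Tr}X)X_0$. Conversely, the range of an admissible rank-one map is spanned by a psd matrix and meets $\mathcal A$.

*2) Families.* The cost can be shared among instances. Theorems 1 and 3 use only that $\mathcal H$ is affine, contains $\mathrm{id}$, and is closed under composition. They therefore also give the best single map for several costs and right-hand sides, and that map serves all their affine combinations.

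## II. Minimum rank and invariant subspaces

A *class* is a convex cone $\mathcal K$ of positive maps that contains $0$ and $\mathrm{id}$ and is closed under composition. The main example is the class of all positive maps. In this section we fix a class and put $\mathcal P=\mathcal K\cap\mathcal H$.

*Definition 1:* An *obstruction* of length $\ell$ is a chain of subspaces $V_0\subset\dots\subset V_\ell$ of $\mathbb S^n$, each invariant under every $P\in\mathcal P$, such that $P(V_j)\not\subseteq V_{j-1}$ for all $P\in\mathcal P$ and $1\le j\le\ell$.

**Theorem 1:** For every SDP (1) and every class, the minimum rank of a map in $\mathcal P$ equals the maximum length of an obstruction.

If $0\in\mathcal H$, both numbers are zero. We assume $0\notin\mathcal H$ for the rest of the section.

### A. Cones in irreducible algebras

*Lemma 1:* Let $\mathcal R$ be a unital algebra of operators acting irreducibly on a finite-dimensional real space $U\neq0$. Let $K\subseteq\mathcal R$ be a convex cone closed under multiplication, and let $a\in\operatorname{int}K$. Then either $K=\mathcal R$, or the map $T(x)=axa$ on $\mathcal R$ has a simple dominant eigenvalue with an eigenvector $e\in\operatorname{int}K$ that has rank one on $U$.

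*Proof:* The algebra $\mathcal R$ is simple, since it has a faithful irreducible module. The closure $\bar K$ spans $\mathcal R$, so $\bar K\cap-\bar K$ is a two-sided ideal. If this ideal is $\mathcal R$, then $K=\mathcal R$ by convexity. Suppose instead that $\bar K$ is pointed.

We claim that $T$ maps each non-zero $x\in\bar K$ into $\operatorname{int}\bar K=\operatorname{int}K$. Let $\phi$ be a linear functional that is non-negative on $\bar K$ and satisfies $\phi(axa)=0$. The functional $b\mapsto\phi(bxa)$ is non-negative on $\bar K$ and vanishes at the interior point $a$, so it is zero. For each $b\in\bar K$, the same argument then shows that $c\mapsto\phi(bxc)$ is zero. Hence $\phi$ vanishes on the ideal generated by $x$, which is $\mathcal R$. This proves the claim.

By the Perron–Frobenius theorem for cones [13, Chapter 1], the spectral radius $\rho$ of $T$ is a simple eigenvalue. It exceeds all others in modulus and has an eigenvector $v\in\operatorname{int}K$. Thus $(T/\rho)^j$ converges to a projection onto $\mathbb Rv$.

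Applying this to the identity shows that $e=\lim_j(a^2/\rho)^j$ exists. It is an idempotent in $\bar K$. Taking $j$ even shows that the limiting projection is $x\mapsto exe$. So $e$ is a positive multiple of $v$, and $e\mathcal Re=\mathbb Re$. For non-zero $u\in eU$, irreducibility gives $eU=e\mathcal Ru=e\mathcal Reu=\mathbb Ru$. ∎

### B. The algebra of admissible maps

Since $0\notin\mathcal H$, there is a linear functional $\chi$ on the algebra $\operatorname{span}\mathcal H$ with $\mathcal H=\{\chi=1\}$. It is multiplicative, because it is so on the spanning set $\mathcal H$. Define
$$\mathcal B_+=\mathcal K\cap\operatorname{span}\mathcal H,\qquad \mathcal B=\operatorname{span}\mathcal B_+ .$$
Then $\mathcal B$ is a unital algebra and $\mathcal P=\{P\in\mathcal B_+:\chi(P)=1\}$. Fix $Q_0$ in the interior of $\mathcal B_+$ relative to $\mathcal B$.

Choose a composition series $0=U_0\subset\dots\subset U_s=\mathbb S^n$ of the $\mathcal B$-module $\mathbb S^n$. Each factor $U=U_j/U_{j-1}$ gives a homomorphism $\pi$ of $\mathcal B$ onto a simple algebra $\mathcal R$ of operators on $U$. Call the factor *erasable* if $\pi(P)=0$ for some $P\in\mathcal P$.

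*Lemma 2:* If $U$ is not erasable, then $\pi(P)$ has rank one for some $P\in\mathcal P$. If also $\dim U>1$, the second alternative of Lemma 1 holds for $K=\pi(\mathcal B_+)$ and $a=\pi(Q_0)$, and we can take $\pi(P)\in\mathbb Re$.

*Proof:* If $\dim U=1$, take $P=\mathrm{id}$. Let $\dim U>1$. Then $\ker\pi\not\subseteq\ker\chi$. Otherwise the maximal ideal $\ker\pi$ would equal $\ker\chi$, giving $\mathcal R=\mathbb R$ and $\dim U=1$.

Apply Lemma 1, putting $e=0$ if $K=\mathcal R$. In both cases $e\in\operatorname{int}K=\pi(\operatorname{int}\mathcal B_+)$, since linear maps commute with taking relative interiors of convex sets. Choose $Q\in\operatorname{int}\mathcal B_+$ with $\pi(Q)=e$. After adding a small element of $\ker\pi$, we may assume $\chi(Q)\ne0$. Then $P=Q^2/\chi(Q)^2$ lies in $\mathcal P$, and $\pi(P)\in\mathbb Re$. As $U$ is not erasable, $e\neq0$. ∎

*Proof of Theorem 1:* Each $P\in\mathcal P$ is block-triangular with respect to an obstruction of length $\ell$, with $\ell$ non-zero diagonal blocks. So its rank is at least $\ell$.

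Conversely, let $j_1<\dots<j_\ell$ index the factors that are not erasable. Then $0\subset U_{j_1}\subset\dots\subset U_{j_\ell}$ is an obstruction. For each factor choose a member of $\mathcal P$ that acts on it with rank zero if it is erasable, and with rank one otherwise. The product $P$ of these maps is zero on every erasable factor and has rank at most one on the others. Hence $P$ has at most $\ell$ non-zero eigenvalues, counted with multiplicity, and $P^d\in\mathcal P$ has rank at most $\ell$. ∎

## III. Oblique projections of minimum rank

More can be said when the maps under consideration are bounded. We treat two settings together.

- **(S)** There are positive definite matrices $X_0\in\mathcal A$ and $S_0\in C+\mathcal L^\perp$, and $\mathcal G$ is the set of all positive maps.
- **(T)** The SDP is arbitrary, and $\mathcal G$ is the set of positive maps with $P^*(I)\preceq I$.

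In both, $\mathcal G$ is closed, convex and closed under composition. Put
$$\mathcal P_\delta=\{P\in\mathcal H:\operatorname{dist}(P,\mathcal G)\le\delta\}.$$
In setting (S), $\mathcal P_0$ is the set of all admissible maps.

### A. Boundedness

*Lemma 3:* Every $P\in\mathcal P_1$ has $\|P\|\le\kappa$, where $\kappa=n+1$ in (T) and
$$\kappa=1+\frac{2\|S_0\|\|X_0\|}{\lambda_{\min}(S_0)\lambda_{\min}(X_0)}\quad\text{in (S).}$$

*Proof:* Take $Q\in\mathcal G$ with $\|P-Q\|\le1$. Splitting a matrix of norm one into its positive and negative parts shows that $\|Q\|\le\operatorname{Tr}Q(I)$. In (T) this is at most $n$. In (S), conditions (b) and (c) give $S_0\cdot P(X_0)=S_0\cdot X_0$. Therefore
$$\lambda_{\min}(S_0)\lambda_{\min}(X_0)\operatorname{Tr}Q(I)\le S_0\cdot Q(X_0)\le2\|S_0\|\|X_0\|.\qquad∎$$

### B. Existence and uniqueness

By Lemma 3, the powers of any $P\in\mathcal P_0$ are bounded. Their averages therefore converge to the projection $E_P$ onto $\ker(\mathrm{id}-P)$ along $\operatorname{rng}(\mathrm{id}-P)$, and $E_P\in\mathcal P_0$.

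*Lemma 4:* Let $P$ lie in the relative interior of a convex set $\mathcal Q\subseteq\mathcal P_0$. For every $Q\in\mathcal Q$ there is $G\in\mathcal P_0$ with $E_P=GQE_P$. In particular, $\operatorname{rank}E_P\le\operatorname{rank}Q$.

*Proof:* Write $P=tQ+(1-t)R$ with $R\in\mathcal Q$ and $0<t<1$. From $PE_P=E_P$ we get $(\mathrm{id}-(1-t)R)E_P=tQE_P$. Take $G=t\sum_{j\ge0}(1-t)^jR^j$, which lies in the compact convex set $\mathcal P_0$. ∎

**Theorem 2:** In setting (S) or (T), let $P$ lie in the relative interior of $\mathcal P_0$, and put $E=E_P$.

1) $E$ has minimum rank in $\mathcal P_0$.
2) Every $Q\in\mathcal P_0$ of minimum rank restricts to a linear bijection $\operatorname{rng}E\to\operatorname{rng}Q$. This bijection and its inverse preserve positive semidefiniteness, membership in $\mathcal A$, and cost.
3) $\mathbb S^n_+\cap\operatorname{rng}E$ is linearly isomorphic to a symmetric cone.

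*Proof:* The first claim is Lemma 4. The identity $E=GQE$ shows that $Q$ is injective on $\operatorname{rng}E$. If the ranks agree, it maps $\operatorname{rng}E$ onto $\operatorname{rng}Q$, with inverse given by $G$. Both $Q$ and $G$ are admissible, which proves the second claim.

By positivity, every matrix in $\operatorname{rng}E$ is supported on the range of $E(I)$. After a congruence we may assume that the fixed point $E(I)$ has become $I_m\oplus0$. Then $E$ restricts to a unital positive projection of $\mathbb S^m$ with the same range. By Effros and Størmer [14], the range of such a projection is a Euclidean Jordan algebra under the product $\frac12E(XY+YX)$, and its cone of squares consists of its psd elements. ∎

## IV. Algorithms

### A. General case

A *query* to a class $\mathcal K$ specifies an affine space of maps. It returns a member of $\mathcal K$ in that space or reports that there is none. We use the notation of Section II.

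> **Algorithm 1:** Finds a map of minimum rank in $\mathcal P=\mathcal K\cap\mathcal H$.
>
> 1. If $0\in\mathcal H$, return $0$. Otherwise find a basis of $\mathcal B$ and a point $Q_0\in\operatorname{int}\mathcal B_+$.
> 2. Compute the simple quotients $\pi_i:\mathcal B\to\mathcal R_i$, $i=1,\dots,h$.
> 3. For each $i$, look for $P_i\in\mathcal P$ with $\pi_i(P_i)=0$. If there is none, compute a dominant eigenvector $e_i$ of $x\mapsto\pi_i(Q_0)x\pi_i(Q_0)$, taking $e_i=1$ if $\mathcal R_i=\mathbb R$. Then find $P_i\in\mathcal P$ with $\pi_i(P_i)\in\mathbb Re_i$.
> 4. Return $(P_1\cdots P_h)^d$.

**Theorem 3:** For every SDP (1) and every class, Algorithm 1 returns a map of minimum rank in $\mathcal P$. It uses at most $2d^2+2d$ queries, together with linear algebra and univariate root-finding.

If the data are rational and $\mathcal K$ is generated as a cone by a given list of rational maps, then the minimum rank and the factors $P_i$, whose entries are algebraic, are computable in polynomial time. In particular, this holds for $r^\star$ when (1) is a rational linear program, that is, has diagonal data matrices.

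*Proof:* The maximal ideals of $\mathcal B$ are exactly the annihilators of the composition factors of its faithful module $\mathbb S^n$. So $h\le d$, and correctness follows from Lemma 2 and the proof of Theorem 1.

For Step 1, maintain subspaces $\mathcal S\subseteq\mathcal B\subseteq\mathcal T$, starting from $\mathcal S=0$ and $\mathcal T=\operatorname{span}\mathcal H$. While they differ, pick a functional $\phi$ that vanishes on $\mathcal S$ but not on $\mathcal T$. Query the two spaces $\{Q\in\mathcal T:\phi(Q)=\pm1\}$. If a point is returned, add it to $\mathcal S$. Otherwise replace $\mathcal T$ by $\mathcal T\cap\ker\phi$. After at most $d^2$ rounds we have a basis of $\mathcal B$ inside $\mathcal B_+$, and its sum serves as $Q_0$.

For Step 2, the radical of $\mathcal B$ is the kernel of the form $(Q,R)\mapsto\operatorname{Tr}QR$. The semisimple quotient is split by factoring minimal polynomials of central elements. Step 3 uses at most $2d$ queries.

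Now let $\mathcal K$ have rational generators $F_j$. Linear programming gives the span and a relative interior point of $\{\lambda\ge0:\sum\lambda_jF_j\in\operatorname{span}\mathcal H\}$, and hence carries out Step 1. The simple quotients over $\mathbb Q$ are computable in polynomial time [15]. Each real quotient corresponds to an embedding of the centre of one of these into $\mathbb C$. Thus, for each $i$, both $\pi_i$ and $e_i$ are defined over a real number field of polynomial degree. Each query in Step 3 is a linear program over that field, and is solvable in time polynomial in its size and the degree [16].

The minimum rank is the number of factors that are not erasable. The quotient $\mathcal R_i$ of such a factor contains a rank-one operator, so it is a full real matrix algebra. It therefore accounts for $\operatorname{Tr}Z_i/\sqrt{\dim\mathcal R_i}$ factors, where $Z_i\in\mathcal B$ maps to $1$ in $\mathcal R_i$ and to $0$ in the other quotients.

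For a linear program, the projection $\Delta$ onto diagonal matrices is admissible. Replacing $P$ by $\Delta P\Delta$ does not increase rank. So $r^\star$ is attained in the class generated by $\mathrm{id}$ and the maps $X\mapsto X_{jj}\mathbf e_i\mathbf e_i^T$, where the $\mathbf e_i$ are the standard basis vectors. ∎

*Remark 1:* In setting (S), rational arithmetic suffices and closure under composition is not needed. Given any rational positive maps $F_j$, let $\mathcal Q$ consist of the admissible non-negative combinations of $\mathrm{id}$ and the $F_j$. For rational data, linear programming finds $P$ in the relative interior of $\mathcal Q$. By Lemma 4, the rational projection $E_P$ has rank no larger than any member of $\mathcal Q$.

### B. Bit complexity for semidefinite programs

As usual for SDPs in the Turing model, we now allow a small error. Call a map *$\varepsilon$-admissible* if it is within $\varepsilon$ of $\mathcal P_\varepsilon$. Such a map sends each feasible $X$ to within $2\varepsilon\|X\|$ of both $\mathcal A$ and $\mathbb S^n_+$, and changes its cost by at most $\varepsilon\|C\|\|X\|$.

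**Theorem 4:** Consider an SDP with rational data in setting (T), or in setting (S) with rational $X_0,S_0$ supplied. Let $L$ be the input size and let $0<\varepsilon\le1$. One can compute a rational $\varepsilon$-admissible map whose rank is at most

1) the minimum rank in $\mathcal P_0$, which is $r^\star$ in (S), in time $2^{O(k)}\mathrm{poly}(L,\log\frac1\varepsilon)$;
2) the minimum rank of a completely positive map in $\mathcal P_0$, in time $\mathrm{poly}(L,\log\frac1\varepsilon)$.

The proof uses a quantitative form of Lemma 4 that assumes no spectral gap.

*Lemma 5:* Let $\tau=2^\ell$ and $\delta=\varepsilon(3\kappa)^{-\ell}$. Suppose $P=tE+(1-t)Q$, where $P,Q\in\mathcal P_\delta$ and $0<t<1$. Then $G=\frac1\tau\sum_{j<\tau}P^j$ lies in $\mathcal P_\varepsilon$ and is within $3\kappa^2/(t\tau)$ of a map of rank at most $\operatorname{rank}E$.

*Proof:* For $\gamma\le1$, Lemma 3 shows that a product of two members of $\mathcal P_\gamma$ is within $\kappa\gamma+\gamma(\kappa+1)\le3\kappa\gamma$ of $\mathcal G$. By induction, products of at most $\tau$ members of $\mathcal P_\delta$ lie in $\mathcal P_\varepsilon$. So does $G$, and all these maps have norm at most $\kappa$. Next,
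$$(\mathrm{id}-(1-t)Q)G=tEG+(\mathrm{id}-P^\tau)/\tau .$$
Multiply on the left by $B=\sum_{j<\tau}(1-t)^jQ^j$, whose norm is at most $\kappa/t$. This gives
$$\|G-tBEG\|\le(1-t)^\tau\kappa^2+\frac{2\kappa^2}{t\tau}\le\frac{3\kappa^2}{t\tau}.\qquad∎$$

*Proof of Theorem 4:* Replace $\kappa$ by an integer upper bound of polynomial bit length. Put $t=1/(3n^6)$, and take the least $\tau=2^\ell\ge24\kappa^2/(t\varepsilon)$. Define $\delta$ as in Lemma 5 and put $\eta=\delta/(3n^2)$. These numbers have polynomial bit length. Let $J(X)=(\operatorname{Tr}X)I$.

*A convex body of maps.* For claim 1, take
$$\mathcal C=\{P\in\mathcal H:\ P=\Pi P\Pi,\ \ P+\eta\,\Pi J\Pi\text{ is positive}\}.$$
It contains a minimum-rank member of $\mathcal P_0$, because $P\mapsto\Pi P\Pi$ preserves $\mathcal P_0$ and does not increase rank.

A map $Q=\Pi Q\Pi$ is positive exactly when $y^TQ(xx^T)y\ge0$ for all $x$ and $y$ that are each supported on a single block. This asks whether at most $n^2$ quartics, each in at most $2k$ variables, are non-negative. That can be decided in time $2^{O(k)}$ times a polynomial in the bit length [18].

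For claim 2, associate with $\Gamma\in\mathbb S^{n^2}$ the map $P_\Gamma$ defined by $y^TP_\Gamma(xx^T)y=(x\otimes y)^T\Gamma(x\otimes y)$. The completely positive maps are the $P_\Gamma$ with $\Gamma\succeq0$, and $P_I=J$. Take
$$\mathcal C=\{\Gamma:\ P_\Gamma\in\mathcal H,\ \ \Gamma+\eta I\succeq0\}.$$
Membership is decidable in polynomial time.

In setting (T), add the constraint $P^*(I)\preceq(1+n\eta)I$ to either body.

*The body is well bounded.* For every map $P$ represented in $\mathcal C$, the map $P+\eta J$ is positive and is at distance $n\eta$ from $P$. In (T), dividing it by $1+2n\eta$ puts it in $\mathcal G$ and moves it by at most $2n^2\eta$. Hence $P\in\mathcal P_\delta$. Lemma 3 now bounds $\mathcal C$; for claim 2, use $\operatorname{Tr}\Gamma=\operatorname{Tr}P_\Gamma(I)\le n\kappa$.

Within the affine space defined by its equations, $\mathcal C$ contains a ball of radius $\eta$. The centre is $\Pi$ for claim 1, and the rank-one psd matrix representing $\mathrm{id}$ for claim 2.

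*Finding a deep point.* For a convex body in $\mathbb R^D$ with a membership oracle and known inner and outer balls, the ellipsoid method finds an enclosing ellipsoid that lies inside the body when shrunk about its centre by the factor $(D+1)\sqrt D$. It runs in oracle-polynomial time [17, Sections 4.3, 4.4 and 4.6].

Here $D\le n^4$, so the factor is at most $2n^6$. Consequently, for every $z\in\mathcal C$, the centre equals $tz+(1-t)z'$ for some $z'\in\mathcal C$. Let $P$ be the map represented by the centre, and let $z$ represent an optimal map $E$, of rank $r$. By Lemma 5, $G\in\mathcal P_\varepsilon$ has at most $r$ singular values above $\varepsilon/8$.

*Rounding.* Compute $G=\prod_{i<\ell}\frac12(\mathrm{id}+P^{2^i})$ by repeated squaring. Each step magnifies errors by $O(\kappa)$, so polynomially many bits suffice. Compute its singular value decomposition to accuracy $\varepsilon/100$, and discard the singular values below $\varepsilon/4$. The result has rank at most $r$ and is within $\varepsilon$ of $G$. ∎

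## V. A matching lower bound

**Theorem 5:** Deciding whether $r^\star\le r$ is coNP-hard, even when strictly feasible primal and dual points are supplied. Under the Exponential Time Hypothesis, no algorithm achieves claim 1 of Theorem 4 in setting (S) in time $2^{o(k)}\mathrm{poly}(L,\log\frac1\varepsilon)$.

### A. Construction

Take a graph on $\nu\ge2$ vertices with adjacency matrix $B$ and clique number $\omega$, and an integer $2\le s\le\nu$. Put $\lambda=1-1/s$ and
$$\Phi(X)=\lambda(\operatorname{Tr}X)I-B\circ X\qquad(X\in\mathbb S^\nu).$$
By the Motzkin–Straus theorem [19], the maximum of $z^TBz$ over $\|z\|_1\le1$ is $1-1/\omega$. Taking $z=u\circ y$, the minimum of $y^T\Phi(uu^T)y$ over unit vectors $u,y$ is $1/\omega-1/s$. Thus $\Phi$ is positive if $\omega\le s$. Otherwise, for some unit $u$, the matrix $\Phi(uu^T)$ has an eigenvalue at most $-1/\nu^2$.

Let $m=\nu(\nu+1)/2$ and $N=m+3$. In $\mathbb R^N$ define
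$$c_i=i,\qquad q_i=i^2,\qquad p=\mathbf 1/N,\qquad p'=q/\mathbf 1^Tq .$$
Since $c^Tp'>c^Tp$, there is a rational $\alpha$ for which $g=q-\alpha c$ satisfies $g^Tp=g^Tp'$. Put
$$\mathcal A_0=\{x:\ \mathbf 1^Tx=1,\ g^Tx=g^Tp\}.$$
Let $\Lambda(x)\in\mathbb S^\nu$ have as its $m$ free entries the third differences $x_i-3x_{i+1}+3x_{i+2}-x_{i+3}$. The kernel of $\Lambda$ is $\operatorname{span}\{\mathbf 1,c,q\}$. Its orthogonal complement is parallel to $\mathcal A_0$ and is mapped onto $\mathbb S^\nu$.

For a matrix variable of order $N+2\nu$, let $x$ be its first $N$ diagonal entries, and let $X,Y$ be the two diagonal blocks of order $\nu$ that follow. The SDP minimizes $c^Tx$ over psd matrices satisfying
$$x\in\mathcal A_0,\qquad X=\Lambda(x),\qquad Y=\Phi(X).$$
The coordinate projection onto the space $V$ of triples $(x,X,Y)$ is admissible, so $k\le\nu$.

Moving $p$ slightly along a direction $h$ of $\mathcal A_0$ with $\Lambda(h)=I$ gives a strictly feasible point $z_0\in V$, since $\Phi(I)=\lambda\nu I$. On $\mathcal A$ we have $\operatorname{Tr}X+\operatorname{Tr}Y=f^Tx$ for some $f$. So $(c+\mu\mathbf 1-f,I,I)$ is strictly dual feasible for large $\mu$. All these data have polynomial size.

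### B. Proof of Theorem 5

If $\omega\le s$, the map that sends a matrix to $(x,X,\Phi(X))$ is admissible, so $r^\star\le N+m$.

Let $\omega>s$. We show that, for a suitable $\varepsilon=2^{-\mathrm{poly}(\nu)}$, every $\varepsilon$-admissible map has rank greater than $N+m$. Both claims then follow: deciding $\omega>s$ is NP-hard, and under the Exponential Time Hypothesis it cannot be done in time $2^{o(\nu)}$ [20].

An $\varepsilon$-admissible map is within $2\varepsilon$ of a positive map $P$ that is within $\varepsilon$ of $\mathcal H$. Compressing all maps to $V$, we may assume they act on $V$. Below, $O(\varepsilon)$ hides factors $2^{\mathrm{poly}(\nu)}$ that do not depend on $P$.

*Step 1: the $x$-to-$x$ block of $P$ is nearly the identity.* Write this non-negative matrix as $I+D$. Condition (c) gives $c^TD=O(\varepsilon)$. Condition (b), applied to the feasible points $(p,0,0)$ and $(p',0,0)$, gives $g^TD\mathbf 1=O(\varepsilon)$ and $\mathbf 1^TDq=O(\varepsilon)$. Hence
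$$\sum_{i,j}(i-j)^2D_{ij}=(g+\alpha c)^TD\mathbf 1-2c^TDc+\mathbf 1^TDq=O(\varepsilon).$$
The off-diagonal entries of $D$ are non-negative, so they are $O(\varepsilon)$. The equation $c^TD=O(\varepsilon)$ then gives $D=O(\varepsilon)$.

*Step 2: $P$ nearly fixes $F=\{(x,X,\Phi(X)):x\in\mathbb R^N,\ X\in\mathbb S^\nu\}$.* We use the fact that a positive map is $O(\varepsilon)$ if its value at a rational interior point of polynomial size is $O(\varepsilon)$.

The $x$-part of $P(z_0)$ has sum $1+O(\varepsilon)$. By Step 1, the non-negative contribution to it from the two matrix blocks of $z_0$ is $O(\varepsilon)$. So the $(X,Y)$-to-$x$ block of $P$ is $O(\varepsilon)$.

A point of $\mathcal A\cap V$ is determined by its $x$-part. Therefore $P(z)=z+O(\varepsilon)\|z\|$ on $\mathcal A\cap V$. Taking $z=(p,0,0)$ shows that the $x$-to-$(X,Y)$ block of $P$ is also $O(\varepsilon)$. Since $\mathcal A\cap V$ and the triples $(x,0,0)$ span $F$, we get $P=\mathrm{id}+O(\varepsilon)$ on $F$.

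*Step 3: the $Y$-to-$X$ block of $P$ is small.* Let $W$ be the $X$-part of $P(0,0,\lambda I)$. For $i=1,2$ we have
$$(0,0,\lambda I)\preceq(0,\mathbf e_i\mathbf e_i^T,\lambda I)\in F .$$
So $0\preceq W\preceq \mathbf e_i\mathbf e_i^T+O(\varepsilon)I$ for both values of $i$. Every diagonal entry of $W$ is then $O(\varepsilon)$. Hence $W$, and with it the whole $Y$-to-$X$ block, is $O(\varepsilon)$.

*Step 4: one more dimension survives.* Let $X=uu^T$ be the witness that $\Phi$ is not positive. By Steps 2 and 3, $P(0,X,0)=(0,X,Y')+O(\varepsilon)$ for some $Y'\succeq0$. Put $v=(0,X,0)-(0,X,\Phi(X))$. Then
$$P(v)=(0,0,Y'-\Phi(X))+O(\varepsilon),\qquad\|Y'-\Phi(X)\|\ge1/\nu^2 .$$
An element of $F$ is determined, with polynomial norm bounds, by its first two components. So the restriction of $P$ to $F\oplus\mathbb Rv$ has smallest singular value at least $1/\mathrm{poly}(\nu)-O(\varepsilon)$. For $\varepsilon=2^{-\mathrm{poly}(\nu)}$ small enough, every map within $2\varepsilon$ of $P$ has rank at least $\dim F+1=N+m+1$. ∎

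## VI. Comparison with orthogonal projections

For $n\ge5$, let $C$ be diagonal with $C_{ii}=i-\frac{n+1}2$. Let $A$ be the adjacency matrix of the path on $1,\dots,n$ plus $\operatorname{diag}(0,1,-2,1,0,\dots,0)$. Put
$$\mathcal A=\{X:\ \operatorname{Tr}X=1,\ A\cdot X=0\}.$$
The matrices $I$, $A$ and $C$ are pairwise orthogonal. In particular $C\in\mathcal L$, so the invariance conditions of [1] and [2] agree. The points $I/n$ and $C+nI$ are strictly primal and dual feasible.

*Proposition 1:* The only admissible orthogonal projection for this SDP is the identity, of rank $n(n+1)/2$. In contrast, $r^\star=2$.

*Proof:* An admissible orthogonal projection fixes $I/n$, the point of $\mathcal A$ of least norm. It is therefore positive and unital, so its range is closed under the product $XY+YX$ [2, Theorem 2.1]. The range contains $C$, and hence all diagonal matrices.

The range is also invariant under orthogonal projection onto $\mathcal L^\perp=\operatorname{span}\{I,A\}$ [2, Lemma 3.1]. Projecting $\mathbf e_2\mathbf e_2^T$ shows that it contains $A$. Since the path is connected, $A$ and the diagonal matrices generate $\mathbb S^n$.

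On the other hand, the map
$$E(X)=\sum_{i=1}^nX_{ii}\,\frac{(n-i)\,\mathbf e_1\mathbf e_1^T+(i-1)\,\mathbf e_n\mathbf e_n^T}{n-1}$$
is positive, preserves trace and cost, and satisfies $A\cdot E(X)=0$. It is thus admissible, and it has rank two. An admissible map of smaller rank would be constant on $\mathcal A$, which is impossible because the cost is not. ∎

The map $E$ is a non-negative combination of the maps $X\mapsto X_{jj}\mathbf e_i\mathbf e_i^T$. So Remark 1 attains rank two here exactly, by linear programming alone.

## VII. Conclusion

Rank can be minimized over all linear maps satisfying the invariance conditions of [1], with no restriction to coordinate or orthogonal projections. The problem reduces to convex feasibility. Given strictly feasible points, the only superpolynomial step in solving it to any accuracy is testing positivity on the blocks of the minimal coordinate projection, and the Exponential Time Hypothesis rules out a subexponential dependence on their order. We have not determined whether a comparable bit complexity holds over all positive maps without strict feasibility.
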